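\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{\LARGE \bf Predictive Control Barrier Functions: Sharp horizon bounds for fully actuated mechanical systems that can hold their weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the horizon that a Predictive Control Barrier Function (PCBF) needs to approximate the maximal safe invariant set of a mechanical system. We consider continuous-time, fully actuated systems with convex force limits, bounded velocities, and force to spare after gravity compensation. The obstacles are static but otherwise arbitrary, and the terminal set consists of the safe rest states. We prove that the safe set of the PCBF with horizon $T$ contains the maximal safe invariant set with its velocities scaled by $\tanh(T/\tau)$, where $\tau$ is a braking time given by the force and velocity limits. This factor involves neither the dimension nor the shape of the obstacles, and it is the best possible for every $T$. If the net force is limited by a ball in the kinetic energy metric, we find the exact worst-case horizon in closed form, and the loss is at most $10\exp(-4T^2/\tau^2)$. For point masses with symmetric force limits in three or more dimensions, only ellipsoidal limits give faster than exponential worst-case decay. An exponential bound also holds for a class of higher-order systems that includes a multirotor model.
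\end{abstract}

\section{Introduction}
A robot that moves quickly among obstacles must begin to avoid a collision well before it would occur. The states from which collisions can be avoided forever form the \emph{maximal safe invariant set}, or viability kernel \cite{aubin}. Grid-based reachability methods compute this set only in low dimension \cite{bansal}. Control Barrier Functions (CBFs) \cite{ames} scale better, but they certify a subset whose relative size is usually unknown.

Predictive methods enlarge a known invariant set by planning a way back to it \cite{psf,backup}. Wabersich and Zeilinger \cite{wz} turned the least constraint violation along such a plan into a CBF, the \emph{Predictive Control Barrier Function (PCBF)}. Huang, Wang, Margellos and Goulart \cite{huang} removed the constraint tightening from this construction. They observed in examples that its safe set is nearly maximal, and left a quantitative guarantee as future work. Similar numerical evidence has been reported for learned backup policies \cite{yun}.

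For linear systems with convex constraints, exponential convergence in the horizon is known under mild conditions \cite{cwikel,liu}. The proofs take convex combinations of trajectories, which fails with nonlinear dynamics or with obstacles. Obstacles also create a real difficulty. They can force a robot through a long sequence of turns, each of which uses up the force needed for braking. Section IV contains a state that can be kept safe forever but can never be brought safely to rest.

In this work we show that this effect costs an exponentially small fraction of the speed, and we compute the worst case exactly. We keep the path of a safe motion and change its timing. A small reduction in speed frees a small amount of force, spending this force on braking frees more, and the margin grows exponentially. Since the path is unchanged, the obstacles play no role.

Retiming is a classical tool \cite{hollerbach,bobrow}. Its force constraints are convex in the squared path speed \cite{verscheure}, and braking along a given path is used as a fail-safe manoeuvre in \cite{beckert}. The closest result we know is that of La Rocca, Saveriano and Del Prete \cite{vboc}, who use a constant slowdown to prove that the viability kernel of a manipulator is star-shaped in the velocity. A constant slowdown never reaches rest, so it gives no horizon bound. We are not aware of a published horizon bound for this problem that is uniform over obstacles, or of a matching worst case.

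\textit{Contributions:}
We assume an exact continuous-time model and static obstacles, and use the safe rest states as the terminal set.
\begin{itemize}
\item For fully actuated systems with convex force limits and a finite braking time $\tau$ (Assumption \ref{as}), we prove the velocity factor $\tanh(T/\tau)$. With $d$ degrees of freedom, the horizon $\frac{\tau}{2}\log\frac{2d}{\varepsilon}$ captures a fraction $1-\varepsilon$ of the maximal safe volume. The velocity factor is sharp already for a planar point mass (Theorems \ref{th:tanh} and \ref{th:box}).
\item For Lagrangian systems whose net force is limited by a ball in the kinetic energy metric, we find the exact worst-case horizon. It grows like $\sqrt{\log(1/\varepsilon)}$ for a relative velocity loss $\varepsilon$ (Theorems \ref{th:iso} and \ref{th:disc}).
\item For point masses with symmetric force limits and $d\ge3$, we show that a faster than exponential worst-case rate characterizes ellipsoids (Theorem \ref{th:dich}).
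\item We extend the exponential rate to higher-order systems whose bounded derivative constraints gain a proportional margin when the motion is slowed down (Theorem \ref{th:high}).
\end{itemize}
The guarantees concern the exact PCBF. Its optimization problem remains non-convex, and we make no claim about the cost of solving it.

\textit{Outline:} Section II gives the model and two auxiliary results. Section III states the safe MPC problem and bounds the size of its safe set. Section IV constructs the worst-case examples. Section V concludes.

\textit{Notation:} The Euclidean norm is $|\cdot|$, Lebesgue measure is $\vol$, and $a_+=\max\{a,0\}$. For a state $x=(q,v)$ and $\lambda\in[0,1]$ we write
\[
\lambda\cdot x:=(q,\lambda v),
\]
and we apply this operation to sets pointwise.

\section{Preliminaries}
This section fixes the system class and the tools used later.

\subsection{Problem formulation}
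We consider the mechanical system
\begin{equation}\label{sys}
M(q)\ddot q+b(q,\dot q)+g(q)=u,\qquad u\in\U(q),
\end{equation}
with $q\in\R^d$ and state $x=(q,\dot q)$. The maps $M,b,g$ are locally Lipschitz, $M(q)$ is invertible, and $b(q,\ell v)=\ell^2b(q,v)$ for $\ell\ge0$. Thus $b$ may contain Coriolis forces and quadratic drag. The set $\U(q)$ is non-empty, convex and compact, and depends continuously on $q$ in the Hausdorff metric. We work with the \emph{net force}
\[
f:=u-g(q)\in\F(q):=\U(q)-g(q).
\]
Velocities are limited to a non-empty compact set $\V$ with $\ell\,\V\subseteq\V$ for all $\ell\in[0,1]$.

A \emph{motion} is a $C^1$ curve $q$ with locally Lipschitz derivative such that $\dot q\in\V$ everywhere and $f\in\F(q)$ almost everywhere. It is \emph{safe} if it stays in the free space $\Q=\{q:c(q)\le0\}$, where $c$ is continuous. Every closed set has this form. We assume throughout that $0\in\F(q)$ for $q\in\Q$, so the system can remain at rest anywhere in $\Q$.

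Let $\mathbb{O}_S$ be the set of initial states of safe motions on $[0,S]$. The maximal safe invariant set $\X_\infty$ is the set of initial states of safe motions on $[0,\infty)$. Our first bound uses one constant.

\begin{assumption}[Braking time]\label{as}
There is $\tau>0$ such that
\[
-M(q)v/\tau\in\F(q)\quad\text{for all }q\in\Q,\ v\in\V.
\]
\end{assumption}

For a point mass with speed limit $\bar v$ and acceleration limit $a$, we can take the straight-line stopping time $\tau=\bar v/a$. Some $\tau$ exists whenever $\Q$ is compact, $\U$ is constant and $g(\Q)$ lies in the interior of $\U$. A team of robots with separate force and velocity limits has the largest $\tau$ of its members, since collisions between members only restrict $\Q$.

\subsection{Safety and barrier certificates}
We use the non-strict CBF condition of \cite{huang} over a sampling period $h>0$, with lower semicontinuity in place of continuity.

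\begin{definition}
A lower semicontinuous function $B:D\to[0,\infty)$ is a \emph{CBF} with safe set $\{B=0\}$ if every $x\in D$ starts a motion on $[0,h]$ that ends at some $x^+\in D$ with $B(x^+)\le B(x)$, and that is safe when $B(x)=0$.
\end{definition}

\subsection{Compactness and convexity results}

\begin{lemma}\label{compact}
Every sequence of motions $q_j$ on $[0,T]$ with bounded initial configurations has a subsequence along which $(q_j,\dot q_j)$ converges uniformly, and the limit is a motion.
\end{lemma}

\textit{Proof.} Since $\V$ is bounded, the configurations stay in a compact set, so the accelerations are uniformly bounded. Along a subsequence, $(q_j,\dot q_j)$ converges uniformly and $\ddot q_j$ converges weakly-$*$ in $L^\infty$. The net forces $f_j$ then converge weakly-$*$ to the net force $f$ of the limit $q$. For each $\nu\in\R^d$, the inequality $\nu^\top f_j\le\max_{y\in\F(q_j)}\nu^\top y$ passes to the limit almost everywhere. Taking a countable dense set of $\nu$ gives $f\in\F(q)$ almost everywhere. Finally, $\dot q\in\V$ because $\V$ is closed. \qed

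A diagonal argument now shows that $\X_\infty$ is closed. The next result is the dual form of Kakutani's characterization of Euclidean norms \cite{kakutani}. It is needed only for Theorem \ref{th:dich}.

\begin{lemma}[James \cite{james}]\label{james}
Let $\|\cdot\|$ be a norm on $\R^d$, $d\ge3$. Suppose that for every $v\ne0$ there is a hyperplane $P$ through the origin with $\|u+tv\|\ge\|u\|$ for all $u\in P$ and $t\in\R$. Then the unit ball of $\|\cdot\|$ is an ellipsoid.
\end{lemma}

\section{Safe MPC}
We study the continuous-time version of the problem in \cite{huang}, with soft obstacle constraints and hard force and velocity limits:
\begin{equation}\label{mpc}
\begin{split}
V_T^*(x)=\min_{q,\xi}\ &\int_0^T\xi(t)\,dt\\
\text{subject to }\ &q\text{ is a motion starting at }x,\\
&c(q(t))\le\xi(t),\quad \xi(t)\ge0,\\
&q(T)\in\Q,\quad \dot q(T)=0.
\end{split}
\end{equation}
Its feasible set is $\X_T^\xi$. The \emph{predictive safe set} $\X_T^0$ consists of the states that are feasible with $\xi=0$. The closed loop applies an optimal input for a time $h\le T$ and then solves \eqref{mpc} again. The shift argument of \cite{wz,huang} carries over.

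\begin{lemma}\label{cbf}
The minimum in \eqref{mpc} is attained on $\X_T^\xi$, and $V_T^*$ is a CBF on $\X_T^\xi$ with safe set $\X_T^0$. In closed loop,
\begin{equation}\label{total}
\int_0^\infty c(q(t))_+\,dt\le V_T^*(x(0)).
\end{equation}
The set $\X_T^0$ is closed, grows with $T$, and lies in $\X_\infty$.
\end{lemma}

\textit{Proof.} The optimal slack is $\xi=c(q)_+$. Attainment, lower semicontinuity and closedness follow from Lemma \ref{compact}. Since $c(q)_+$ is continuous, the cost vanishes exactly on safe motions. Any feasible motion can be extended at no cost by remaining at rest. This proves the last two claims and shows that the shifted plan is feasible, so
\[
V_T^*(x(h))\le V_T^*(x(0))-\int_0^h c(q(t))_+\,dt.
\]
Summing over the sampling periods gives \eqref{total}. \qed

\subsection{Size of the predictive safe set}
We first record the retiming identity of \cite{hollerbach} at the regularity we need.

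\begin{lemma}\label{retime}
Let $q$ be a motion on a closed interval starting at $0$, with net force $f$. Let $\ell$ be positive and locally Lipschitz on $[0,T)$, and suppose that $\sigma(t)=\int_0^t\ell$ stays in the domain of $q$. Then $p=q\circ\sigma$ has velocity $\ell\,\dot q(\sigma)$ and, almost everywhere, net force
\begin{equation}\label{force}
\hat f=\ell^2f(\sigma)+\dot\ell\,M(p)\dot q(\sigma).
\end{equation}
If also $\ell\le1$, $\hat f\in\F(p)$ almost everywhere, and $\dot p\to0$ as $t\to T<\infty$, then $p$ extends to a motion on $[0,T]$ that ends at rest. It is safe if $q$ is safe.
\end{lemma}

\textit{Proof.} The map $\sigma$ is locally bi-Lipschitz on $[0,T)$, so $\ddot p=\ell^2\ddot q(\sigma)+\dot\ell\,\dot q(\sigma)$ almost everywhere. Homogeneity of $b$ gives \eqref{force}. Under the further hypotheses, $\dot p\in\V$ and $p$ stays on a compact arc of $q$. Hence $\ddot p$ is bounded, and $p$ extends to $T$ as claimed. \qed

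\begin{theorem}\label{th:tanh}
Let Assumption \ref{as} hold. For $T>0$, put
\[
\lambda=\tanh(T/\tau),\qquad S=\tau\log\cosh(T/\tau)\le T.
\]
Then
\begin{equation}\label{sandwich}
\lambda\cdot\X_\infty\subseteq\lambda\cdot\mathbb{O}_S\subseteq\X_T^0\subseteq\X_\infty .
\end{equation}
In particular, $\X_\infty$ is the closure of $\bigcup_T\X_T^0$. Moreover, for $\varepsilon\in(0,1)$ and $T\ge\frac\tau2\log\frac{2d}{\varepsilon}$,
\[
\vol(\X_T^0)\ge(1-\varepsilon)\vol(\X_\infty).
\]
\end{theorem}

\textit{Proof.} Only the middle inclusion in \eqref{sandwich} remains to be shown. Let $q$ be a safe motion on $[0,S]$ starting at $x$, and choose
\begin{equation}\label{clock}
\ell(t)=\tanh\big((T-t)/\tau\big).
\end{equation}
Then $\ell(0)=\lambda$, $\ell(T)=0$, $\sigma(T)=S$ and $\dot\ell=-(1-\ell^2)/\tau$. By \eqref{force},
\[
\hat f=\ell^2f(\sigma)+(1-\ell^2)\big(-M(p)\dot q(\sigma)/\tau\big).
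\]
This is a convex combination of two points of $\F(p)$. By Lemma \ref{retime}, $p$ is a safe motion from $\lambda\cdot x$ to rest, so $\lambda\cdot x\in\X_T^0$.

The closure statement follows because $\lambda\to1$ as $T\to\infty$ and $\X_\infty$ is closed. The map $x\mapsto\lambda\cdot x$ multiplies volume by $\lambda^d\ge1-2d\,e^{-2T/\tau}$, which gives the last claim. \qed

The same factor bounds the time lost by enforcing the PCBF, and the extra violation incurred during recovery.

\begin{theorem}\label{th:loop}
Let Assumption \ref{as} hold, let $\lambda=\tanh(T/\tau)$, and let $q$ be a motion on $[0,\infty)$ starting at $x$.
\begin{enumerate}
\item If $q$ is safe, then $t\mapsto q(\lambda t)$ is a safe motion along which $V_T^*=0$.
\item Suppose that $q(t)\in\Q$ for $t\ge t_0$ and $0\in\F(q(t))$ for $t\le t_0$. Then for every $T'\ge T+t_0/\lambda$ we have $\lambda\cdot x\in\X_{T'}^\xi$ and
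\[
V_{T'}^*(\lambda\cdot x)\le\frac1\lambda\int_0^\infty c(q(t))_+\,dt.
\]
\end{enumerate}
\end{theorem}

\textit{Proof.} With $\ell\equiv\lambda$, \eqref{force} gives $\hat f=\lambda^2f$, which is admissible because $0\in\F$ along the path. In the first case, the states of the slowed motion lie in $\lambda\cdot\X_\infty\subseteq\X_T^0$. In the second, the slowed motion reaches $\lambda\cdot\X_\infty$ at time $t_0/\lambda$, and its violation is that of $q$ divided by $\lambda$. By Theorem \ref{th:tanh}, it can then stop within time $T$ at no further cost. \qed

\textbf{Remarks.} Theorem \ref{th:tanh} needs only a motion that is safe for the finite time $S$. Thus \eqref{clock} converts a finite collision-free rollout of any planner into a certificate of safety for all time, at slightly reduced speed. In particular, obstacles farther away than $S\max_{v\in\V}|v|$ affect the largest safe speed in a given direction by at most the factor $\lambda$.

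A viscous term $D(q)\dot q$ in \eqref{sys} adds $(1-\ell^2)\frac{\ell}{1+\ell}D\dot q$ to \eqref{force}. Theorem \ref{th:tanh} therefore still holds if, in addition, $\frac12D(q)v-M(q)v/\tau\in\F(q)$ on $\Q\times\V$. Some assumption on gravity is necessary. The planar system $\ddot q+2q=u$ with $|u|\le1$, $|\dot q|\le2$ and $1\le|q|\le2$ has safe circular orbits but no safe equilibrium.

\subsection{Isotropic force limits}
We call \eqref{sys} \emph{isotropic} if $M$ is $C^1$, symmetric and positive definite, $b$ is the Coriolis term of the kinetic energy $\frac12v^\top M(q)v$, and
\[
\F(q)=\{f:f^\top M(q)^{-1}f\le a^2\}
\]
for some $a>0$. The basic example is a point mass with $|\ddot q|\le a$. Write $|v|_q=(v^\top M(q)v)^{1/2}$, and for $\ell\in[0,1)$ define
\begin{equation}\label{theta}
\begin{split}
G(\ell)&=\int_0^\ell\frac{dy}{1-y^4}=\frac{\artanh\ell+\arctan\ell}{2},\\
\Theta(\ell)&=\sqrt{\ell\,G(\ell)} .
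\end{split}
\end{equation}
The function $\Theta$ increases from $0$ to $\infty$.

\begin{theorem}\label{th:iso}
Consider an isotropic system. If $(q_0,v_0)\in\X_\infty$ and $\lambda\in[0,1)$, then $(q_0,\lambda v_0)\in\X_T^0$ whenever
\[
T\ge\frac{|v_0|_{q_0}}{a}\,\Theta(\lambda).
\]
If $|v|_q\le\bar v$ on $\Q\times\V$ and $\tau=\bar v/a>0$, then $\lambda\cdot\X_\infty\subseteq\X_T^0$ for
\[
\lambda=\Theta^{-1}(T/\tau)\ge1-10\,e^{-4T^2/\tau^2}.
\]
\end{theorem}

\textit{Proof.} Dividing \eqref{sys} by $a^2$ reduces the claim to $a=1$. We may assume $\lambda v_0\ne0$. Let $q(s)$, $s\ge0$, be a safe motion from $(q_0,v_0)$, with speed $w=|\dot q|_q$. While $w>0$, let $\delta=-dw/ds$ be its deceleration.

The energy identity $w\,dw/ds=f^\top\dot q$ says that, in the inner product given by $M^{-1}$, the component of $f$ along the unit vector $M\dot q/w$ is $-\delta$. So $|\delta|\le1$, and the orthogonal component has squared norm at most $1-\delta^2$. By \eqref{force}, the squared norm of the retimed force is at most
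\[
(\dot\ell w-\ell^2\delta)^2+\ell^4(1-\delta^2),
\]
where $w$ and $\delta$ are evaluated at $\sigma$. This expression equals one if
\begin{equation}\label{brake}
\dot\ell w=\ell^2\delta-\sqrt{1-\ell^4+\ell^4\delta^2}.
\end{equation}

To construct such an $\ell$, solve
\[
\frac w2\frac{dz}{ds}=z\delta-\sqrt{1-z^2+z^2\delta^2},\qquad z(0)=\lambda^2.
\]
The right side is bounded and measurable in $s$. For $z\in(0,1)$ it is negative and locally Lipschitz in $z$, uniformly in $s$. Let $[0,s_1)$ be the maximal interval on which $w>0$ and the solution exists with $z>0$. Let $\sigma:[0,t_1)\to[0,s_1)$ be the inverse of $s\mapsto\int_0^sz^{-1/2}$. Then $\ell=\dot\sigma=\sqrt{z(\sigma)}$ is locally Lipschitz, lies in $(0,\lambda]$, and satisfies \eqref{brake}.

We bound $t_1$ using the positive function $E=w(\sigma)\Theta(\ell)$. Put $\alpha=\Theta'(\ell)$, $\beta=\Theta'(\ell)-\Theta(\ell)/\ell$ and $y=\ell^2\delta$. By \eqref{brake},
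\[
\dot E=\beta y-\alpha\sqrt{1-\ell^4+y^2}.
\]
The definition \eqref{theta} gives
\[
\alpha^2-\beta^2=\frac{d}{d\ell}\frac{\Theta(\ell)^2}{\ell}=\frac1{1-\ell^4}.
\]
Hence, by the Cauchy--Schwarz inequality,
\[
1+\beta y\le\sqrt{\frac1{1-\ell^4}+\beta^2}\;\sqrt{1-\ell^4+y^2},
\]
where the first factor is $\alpha$. Thus $\dot E\le-1$ almost everywhere, and $s_1\le t_1\le E(0)=w(0)\Theta(\lambda)$.

Since $s_1$ is finite and maximal, either $w(s_1)=0$ or $z(s)\to0$ as $s\to s_1$. In both cases the retimed speed $\ell w$ tends to zero. Lemma \ref{retime} proves the first claim. The second follows from $\Theta(\lambda)^2\le\frac14\log\frac2{1-\lambda}+\frac\pi8$ and $2e^{\pi/2}<10$. \qed

\subsection{Higher-order systems and held inputs}
The exponential rate is not restricted to second-order dynamics. Fix $k\ge2$ and any norm $\|\cdot\|$ on $\R^d$. For the next theorem only, a safe motion is a $C^{k-1}$ curve in $\Q$ with locally Lipschitz $q^{(k-1)}$ and
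\[
(\dot q,\dots,q^{(k)})\in\mathbb{K}(q)\quad\text{almost everywhere},
\]
where the sets $\mathbb{K}(q)$ are non-empty. The state is $x=(q,\dot q,\dots,q^{(k-1)})$, and $\lambda\cdot x$ multiplies the $i$th derivative by $\lambda^i$. The sets $\X_\infty$ and $\X_T^0$ are defined as before, with rest states $(q,0,\dots,0)$.

\begin{theorem}\label{th:high}
Suppose there are $0<r\le R$ with the following property. For $q\in\Q$, $(z_1,\dots,z_k)\in\mathbb{K}(q)$ and $\ell\in[0,1]$, we have $\|z_i\|\le R$ for all $i$, and $\mathbb{K}(q)$ contains every $(\hat z_1,\dots,\hat z_k)$ with
\[
\|\hat z_i-\ell^iz_i\|\le r(1-\ell),\qquad i=1,\dots,k.
\]
Then, for $\lambda\in(0,1)$, we have $\lambda\cdot\X_\infty\subseteq\X_T^0\subseteq\X_\infty$ whenever
\[
T\ge C_k\frac Rr\max\Big\{1,\log\frac1{1-\lambda}\Big\},
\]
where $C_k\ge1$ depends only on $k$.
\end{theorem}

\textit{Proof.} Taking $\ell=0$ shows that $0\in\mathbb{K}(q)$, so $\X_T^0\subseteq\X_\infty$. Fix a smooth increasing bijection $\chi$ of $[0,1]$ whose derivatives all vanish at both ends. Put $L=\log\frac1{1-\lambda}$, $\epsilon=\max\{1,L\}/T\le1$ and
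\[
\ell(t)=1-\exp\big(-L(1-\chi(t/T))\big).
\]
Since $T\ge1$, each derivative of the exponent is bounded by a constant times $\epsilon$. Hence $|\ell^{(i)}|\le c_k\epsilon(1-\ell)$ for $1\le i<k$, with $c_k$ depending only on $k$.

Let $q$ be a safe motion on $[0,\infty)$ from $x$, and let $p=q\circ\sigma$ with $\sigma=\int_0^t\ell$. By the chain rule,
\[
p^{(i)}=\ell^iq^{(i)}(\sigma)+\sum_{j=1}^{i-1}P_{ij}\,q^{(j)}(\sigma).
\]
Here the $P_{ij}$ are universal polynomials in $\ell,\dots,\ell^{(i-1)}$, and each of their monomials contains a derivative of $\ell$. For a suitable $C_k$, the sum therefore has norm at most $C_kR\epsilon(1-\ell)\le r(1-\ell)$. So $p$ is a safe motion. The derivatives of $\ell$ vanish at $0$ and $T$, so $p$ starts at $\lambda\cdot x$ and ends at rest. \qed

\textbf{Remarks.} The hypothesis holds when each derivative is confined to a fixed compact convex neighbourhood of the origin, as for jerk-limited arms. It also holds for the following multirotor model, with $k=d=3$. The speed is at most $\bar v>0$. The thrust $F=\ddot q+\gamma e_3$ lies in a compact convex subset of $\{F_3>0\}$ that has the hover thrust $\gamma e_3$ in its interior. The thrust rate obeys the non-convex constraint $|\dot F|\le\Omega|F|$, with $\Omega>0$.

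Slowing down replaces $F$ by $F_\ell=\ell^2F+(1-\ell^2)\gamma e_3$, so the first two constraints gain a margin by convexity. For the third, projecting $F_\ell$ onto $F$ gives
\[
\Omega|F_\ell|-\ell^3|\dot F|\ge\Omega\gamma(1-\ell^2)F_3/|F|,
\]
and $F_3/|F|$ is bounded below by a positive constant.

For point masses, our bounds also transfer to the usual discrete-time problem with held inputs, at the price of a clearance proportional to the sampling period.

\begin{lemma}
Let $\ddot q=u\in\U$ with $\U$ constant and $\V$ convex. Let $\bar u=\max_{u\in\U}|u|$ and $T=Nh$ for an integer $N$. For every motion $p$ on $[0,T]$ that ends at rest, there is a motion with the same initial state that ends at rest, has constant input on each sampling period, and stays within $\bar uTh/3$ of $p$.
\end{lemma}

\textit{Proof.} Apply the mean of $\ddot p$ on each period. The resulting velocity interpolates $\dot p$ linearly between samples, so it lies in $\V$ and vanishes at $T$. At time $t$ into a period, the velocity error is at most $2\bar ut(h-t)/h$. This integrates to $\bar uh^2/3$ per period. \qed

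\section{Worst-Case Examples}
This section shows that Theorems \ref{th:tanh} and \ref{th:iso} are sharp. All examples are point masses $\ddot q=u\in\U$ with constant $\U$. Define the best guarantee that is uniform over obstacles:
\[
\lambda^*(T)=\sup\{\lambda\in[0,1]:\lambda\cdot\X_\infty\subseteq\X_T^0\ \text{for all }\Q\}.
\]
Call a motion $q$ on $[0,\infty)$ \emph{advancing} if $e^\top\dot q\ge1$ for some fixed vector $e$. Its image $\Gamma$ is closed, and we use it as the free space.

\begin{lemma}\label{corridor}
Let $q$ be advancing and $\Q=\Gamma$. Every safe motion has the form $q\circ\sigma$, where $\ell=\dot\sigma$ is locally Lipschitz. If $x\notin\X_T^0$, this remains true when $\Q$ is enlarged to a sufficiently thin closed tube around $\Gamma$.
\end{lemma}

\textit{Proof.} The function $\phi=e^\top q$ has a locally Lipschitz derivative that is at least one. For a safe motion $p$, take $\sigma=\phi^{-1}(e^\top p)$. For the second claim, suppose that $x$ could be stopped by time $T$ in tubes whose radii tend to zero. Lemma \ref{compact} would then give a stopping motion in $\Gamma$. \qed

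Enlarging $\Q$ can only enlarge $\X_\infty$. The upper bounds on $\lambda^*(T)$ below therefore hold even if the free space must be the closure of a connected open set.

\begin{lemma}\label{slalom}
Let $q$ be advancing with initial state $x$, and let $\tau'>0$. Suppose that for almost every $s$ there is a vector $\nu$ with
\[
\nu^\top\ddot q(s)=\max_{u\in\U}\nu^\top u=1,\qquad \nu^\top\dot q(s)\le-\tau'.
\]
For $\Q=\Gamma$ and $\lambda\in(0,1]$, the inclusion $\lambda\cdot x\in\X_T^0$ implies $\lambda\le\tanh(T/\tau')$. Hence $\lambda^*(T)\le\tanh(T/\tau')$.
\end{lemma}

\textit{Proof.} Let $p=q\circ\sigma$ be a safe stopping motion from $\lambda\cdot x$, and let $t_1\le T$ be the first zero of $\ell$. Fix $\mu\in(0,\lambda)$, and let $t_0$ be the last time before $t_1$ at which $\ell=\mu$. Almost everywhere on $(t_0,t_1)$ we have $0<\ell<1$ and, by \eqref{force},
\[
1\ge\nu^\top\ddot p=\ell^2+\dot\ell\,\nu^\top\dot q(\sigma).
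\]
Thus $\dot\ell\ge-(1-\ell^2)/\tau'$, so $t_1-t_0\ge\tau'\artanh\mu$. Now let $\mu\to\lambda$. The last claim follows since $x\in\X_\infty$. \qed

\subsection{Box limits}

\begin{theorem}\label{th:box}
For $d=2$ and $\U=\V=[-1,1]^2$, we have $\lambda^*(T)=\tanh T$ for every $T>0$.
\end{theorem}

\textit{Proof.} Assumption \ref{as} holds with $\tau=1$, so $\lambda^*(T)\ge\tanh T$. Fix $\eta\in(0,1)$. Start with velocity $(1,1-\eta)$ and alternate the inputs $(-1,1)$ and $(1,-1)$, each for a time $\eta$. Both velocity components stay in $[1-\eta,1]$, so the motion is advancing. Lemma \ref{slalom} applies with $\nu=(-1,0)$ and $\nu=(0,-1)$ in turn, and $\tau'=1-\eta$. Let $\eta\to0$. \qed

In this slalom, one of the two actuators is always braking at its limit. Taking $\lambda=1$ in Lemma \ref{slalom} shows that, for $\Q=\Gamma$, the initial state lies in $\X_\infty$ but in no $\X_T^0$.

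\subsection{Disc limits}

\begin{theorem}\label{th:disc}
For $d=2$ and $\U=\V$ the unit disc, we have $\lambda^*(T)=\Theta^{-1}(T)$ for every $T>0$.
\end{theorem}

\textit{Proof.} Theorem \ref{th:iso} gives the lower bound. Fix $\lambda\in(0,1)$. We construct an advancing motion, with initial state $x$, such that stopping from $\lambda\cdot x$ in $\Gamma$ takes time at least $\Theta(\lambda)$.

\emph{The speed profile.} Write $H(\ell)=G(\ell)/\ell$, with $H(0)=1$, and $m=1-\ell^4$. Then $H$ is increasing, $1\le H\le1/m$ and $dH/d\ell=(1/m-H)/\ell$. Let $w_\infty=H(\lambda)^{-1/2}$, and define $\ell(t)$ by
\[
\dot\ell=-m/w_\infty,\qquad\ell(0)=\lambda.
\]
It reaches zero at time $w_\infty G(\lambda)=\Theta(\lambda)$. With $\sigma=\int_0^t\ell$, define
\[
w(\sigma(t))=w_\infty\sqrt{H(\ell(t))},
\]
and put $w(s)=w_\infty$ for $s\ge\sigma(\Theta(\lambda))$. Thus $w$ decreases from $1$ to $w_\infty$. On the first part, $\delta=-dw/ds$ is
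\begin{equation}\label{delta}
\delta=\frac{1-mH}{2\ell^2\sqrt H}\in[0,\ell^2/2],
\end{equation}
and afterwards $\delta=0$. Since $m+\ell^4\delta^2=(1+mH)^2/(4H)$, both sides of \eqref{brake} equal $-m\sqrt H$.

\emph{The path.} Let $q$ have speed $w$. Let its heading start at zero and turn at the rate $\sqrt{1-\delta^2}/w$, reversing whenever it reaches $\pm\pi/4$. Then $|\ddot q|=1$ almost everywhere, and $q$ is an advancing motion. Its path has unsigned curvature $\kappa=\sqrt{1-\delta^2}/w^2$.

We claim that $\kappa$ is non-decreasing along the path. From \eqref{delta} we obtain $dH/d\ell=2\ell\delta\sqrt H/m$ and
\[
\frac{d\delta}{d\ell}=2\ell\sqrt H-\frac{3\delta}{\ell}-\frac{\ell\delta^2}{m\sqrt H}\ge-\frac{\ell\delta^2}{m\sqrt H}.
\]
Since $\delta\le1/2$, it follows that
\[
\frac{d\log\kappa}{d\ell}\le\frac{\ell\delta}{m\sqrt H}\Big(\frac{\delta^2}{1-\delta^2}-2\Big)\le0.
\]
Along the path, $\ell$ decreases to zero, after which $\kappa$ keeps its limiting value $w_\infty^{-2}$. This proves the claim.

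\emph{No motion stops sooner.} Regard $\kappa$ as a function of arc length $\rho$. For $\rho,\omega\ge0$ put
\[
\Psi(\rho,\omega)=-\sqrt{(1-\kappa(\rho)^2\omega^4)_+},
\]
which is non-decreasing in both arguments. By \eqref{brake}, the arc length $\rho$ and speed $\omega=\ell w$ of $q\circ\sigma$ satisfy
\[
\dot\rho=\omega,\qquad\dot\omega=\Psi(\rho,\omega),\qquad\kappa(\rho)\omega^2\le\lambda^2.
\]
Suppose that a safe motion from $\lambda\cdot x$ first stops at a time $t_2<\Theta(\lambda)$. By Lemma \ref{corridor} and the force limit, its arc length $\hat\rho$ and speed $\hat\omega$ satisfy $\dot{\hat\rho}=\hat\omega$ and $\dot{\hat\omega}\ge\Psi(\hat\rho,\hat\omega)$ almost everywhere on $[0,t_2]$.

The function $\Psi$ has a common Lipschitz constant $K$, in the $1$-norm, on the rectangles $[0,\rho(t)]\times[0,\omega(t)]$ with $t\le t_2$. Indeed, $\kappa$ is $C^1$ on $[0,\rho(t_2)]$, and the radicand is at least $1-\lambda^4$ on these rectangles. Let $\Delta=(\rho-\hat\rho)_++(\omega-\hat\omega)_+$. Monotonicity gives
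\[
\begin{split}
\Psi(\hat\rho,\hat\omega)&\ge\Psi(\min\{\rho,\hat\rho\},\min\{\omega,\hat\omega\})\\
&\ge\Psi(\rho,\omega)-K\Delta .
\end{split}
\]
Hence $\dot\Delta\le(1+K)\Delta$ almost everywhere. Since $\Delta(0)=0$, Gr\"onwall's inequality gives $\Delta\equiv0$. Then $\hat\omega(t_2)\ge\omega(t_2)>0$, a contradiction. \qed

Table \ref{tab} evaluates the two exact formulas.

\begin{table}[ht]
\centering
\caption{Worst-case horizon $T/\tau$ for the velocity factor $\lambda$, to two decimals}
\label{tab}
\begin{tabular}{lcccc}
\hline
$\lambda$ & $0.9$ & $0.99$ & $0.999$ & $0.9999$\\
\hline
Convex limits, $\artanh\lambda$ & 1.47 & 2.65 & 3.80 & 4.95\\
Isotropic limits, $\Theta(\lambda)$ & 1.00 & 1.30 & 1.51 & 1.69\\
\hline
\end{tabular}
\end{table}

\subsection{General symmetric limits}
In three or more dimensions, every symmetric force limit other than an ellipsoid behaves like the box.

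\begin{theorem}\label{th:dich}
Consider a point mass with $d\ge3$ and $\U=-\U$, where $\U$ and $\V$ contain the origin in their interiors.
\begin{enumerate}
\item If $\U$ is an ellipsoid, there is $\tau>0$ with $\lambda^*(T)\ge1-10e^{-4T^2/\tau^2}$ for all $T>0$.
\item Otherwise, there are $\tau,\tau'>0$ such that, for all $T>0$,
\[
\tanh(T/\tau)\le\lambda^*(T)\le\tanh(T/\tau').
\]
\end{enumerate}
\end{theorem}

\textit{Proof.} If $\U=\{u:u^\top Mu\le1\}$, multiplying the dynamics by $M$ gives an isotropic system, and Theorem \ref{th:iso} applies. In the second case, the lower bound is Theorem \ref{th:tanh}.

For the upper bound, let $\|\cdot\|$ be the norm with unit ball $\U$. Call $\nu$ a normal at $u\in\partial\U$ if $\nu^\top u=\max_{y\in\U}\nu^\top y=1$. For $v\ne0$, let $A(v)$ be the set of boundary points that have a normal with $\nu^\top v<0$. We claim that the convex hull of some $A(v)$ contains the origin.

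Suppose not. Then for each $v\ne0$ there is $\varphi\ne0$ with $\varphi^\top u\ge0$ on $A(v)$. If $\|u\|=1$ and $\varphi^\top u<0$, every normal at $u$ has $\nu^\top v\ge0$. Hence $\|u+tv\|\ge\nu^\top(u+tv)\ge1$ for $t\ge0$. By homogeneity and continuity, $\|u+tv\|\ge\|u\|$ whenever $\varphi^\top u\le0$ and $t\ge0$. If $\varphi^\top u=0$, applying this to $u$ and $-u$ gives the inequality for all $t\in\R$. By Lemma \ref{james}, $\U$ is an ellipsoid, a contradiction.

So there are $v$, points $u_1,\dots,u_J\in A(v)$ and weights $\theta_i>0$ with $\sum_i\theta_iu_i=0$. Let $\nu_i$ be a normal at $u_i$ with $\nu_i^\top v<0$. Multiplying $v$ by a positive number, we may assume that it is interior to $\V$. Start with velocity $v$ and apply the inputs $u_i$ cyclically, each for a time $\eta\theta_i$. The velocity returns to $v$ after each cycle and stays within $O(\eta)$ of it. For small $\eta$ this is an advancing motion with $\nu_i^\top\dot q\le\frac12\nu_i^\top v$ for all $i$. Lemma \ref{slalom} applies with $\tau'=\frac12\min_i|\nu_i^\top v|$. \qed

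\section{Conclusion}
We have answered the question of \cite{huang} on the size of the PCBF safe set for continuous-time, fully actuated mechanical systems with convex force limits and a finite braking time. Among arbitrary static obstacles, planning to stop within time $T$ retains the fraction $\tanh(T/\tau)$ of every velocity that can be kept safe, and this is sharp. Isotropic force limits give a faster rate, whose worst case we also found exactly. The results do not cover moving obstacles, disturbances, or systems that cannot hold their weight throughout the free space, such as the pendulum example of \cite{huang}. In the last case, safe motions may exist that never approach an equilibrium, so a general guarantee would need a larger terminal set.

\end{document}
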